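# How Far Apart Are Open-Loop and Feedback Nash Equilibria? Two-Sided Bounds for Weakly Coupled Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the feedback (FBNE) and open-loop (OLNE) Nash equilibria of finite-horizon, discrete-time linear quadratic games with decoupled dynamics, coupled state costs, and a solvable open-loop Riccati recursion. Chiu, Li, Bhatt and Mehr bounded the gap between the equilibrium gains to first order in a coupling parameter $\epsilon$ and left lower bounds open. We identify an explicit quantity $\rho$, computed from the OLNE, that vanishes exactly when the OLNE gains form an FBNE. When the coupling is below a threshold, the FBNE exists, is unique, and the gap lies between two constant multiples of $\rho$. The threshold and the constants depend on the horizon and the number of agents only through the conditioning of the open-loop problem. Hence, for a fixed group of stabilizable and detectable agents, the gap is $O(\epsilon^g)$ as $\epsilon\to0$, uniformly in the horizon, where $g\ge2$ is the length of the shortest loop of influence. Every such exponent is attained, and the threshold cannot be removed. For a class of convex potential games with invertible, controllable dynamics, we also obtain a closed-form lower bound.

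## I. Introduction

The outcome of a dynamic game depends on what its agents observe [1]. In an open-loop Nash equilibrium (OLNE), each agent treats the others' input sequences as fixed. In a feedback Nash equilibrium (FBNE), it anticipates their reactions to its state. The two notions are known to agree in certain special classes [3], [4], in zero-sum games under regularity conditions [5], and on directed chains [6]. They have also been compared under weak coupling [7] and for many players [8].

Chiu, Li, Bhatt and Mehr [2] quantified the difference for linear quadratic (LQ) games with decoupled dynamics. They showed that the OLNE gains solve the feedback Riccati equations of an auxiliary game whose state costs are changed by an amount $\epsilon$. The resulting bound [2, Thm. 2] is of first order in $\sqrt N\epsilon$ for $N$ agents. It can grow geometrically with the horizon, and its hypothesis and coefficients involve the FBNE itself. Their experiments contain many games with large $\epsilon$ and almost no gap, and they point out the difficulty of finding a matching lower bound.

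The closest later work is in continuous time. For monotone stochastic games with controlled drift, not necessarily LQ, Cirant, Jackson and Redaelli [9] treat the feedback equations as a perturbation of the open-loop ones. They obtain an upper bound that is quadratic in the interaction strength, with constants independent of $N$ but dependent on the horizon. Building on [10], Redaelli [11] proves horizon-uniform Riccati estimates under strong monotonicity and mean-field-like scaling. These estimates are one-sided, so a question remains: *which quantity determines the size of the gap in a given game?*

We answer this for weakly coupled games in the model of [2]. The quantity $\rho$ is a matrix form of the *strategic effect* of industrial organization [12], evaluated at the OLNE. Theorem 1 characterizes a zero gap, with a geometric criterion for invertible, fully actuated dynamics. Our main result, Theorem 2, bounds the gap below in terms of $\rho$ at any coupling strength, and gives a matching upper bound when the coupling is below a threshold. It needs no monotonicity, and the threshold and constants depend only on an open-loop condition number. For weakly coupled stabilizable and detectable agents, it replaces the first-order bound of [2] by $(C\sqrt N\epsilon)^g$ on all horizons, where $g\ge2$ is a loop length. Theorem 3 gives an explicit lower bound for a class of controllable potential games. We use the auxiliary game of [2], the perturbative viewpoint of [9], and a backward propagation of bounds as in [10], [11].

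Section II fixes the model. Section III treats exact alignment, and Section IV proves the bounds. Section V evaluates them on three families of games, which also show their sharpness.

*Notation*: We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. On any space of states, inputs or trajectories, $E_i$ is the orthogonal projection onto agent $i$'s coordinates, and $\bar E_i=I-E_i$. For a sequence of matrices, $\|X\|_{[t]}=\max_{t\le s\le T}\|X_s\|$, with $\|X\|_{[T+1]}=0$. For a family indexed by the agents, $\|(X^i)_i\|_*=\|\sum_iX^{i\top}X^i\|^{1/2}$ is the norm of the vertical stack. It satisfies

$$\|(U^iX^iV)_i\|_*\le\max_i\|U^i\|\,\|(X^i)_i\|_*\|V\|,\quad \Big\|\sum_iE_iX^i\Big\|\le\|(X^i)_i\|_*,\quad \|(E_iV)_i\|_*=\|V\|.\tag{1}$$

## II. Preliminaries

### A. Linear Quadratic Games

Agent $i\in[N]$ has dynamics and cost

$$x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad J^i=\sum_{t\in[T]}\big(u_t^{i\top}R^iu_t^i+x_{t+1}^\top Q^ix_{t+1}\big).$$

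Here $x_t\in\mathbb R^n$ is the joint state, and $Q^i\succeq0$ and $R^i\succ0$ are symmetric. Let $A,B,R$ be block diagonal with blocks $A^i,B^i,R^i$, so that they commute with each $E_i$. Put

$$S=BR^{-1}B^\top,\qquad \tilde Q^i=E_iQ^i,\qquad \Delta^i=Q^i-\tilde Q^i=\bar E_iQ^i,\qquad Q=\sum_i\tilde Q^i.$$

The matrix $Q$ need not be symmetric. The coupling parameter of [2] is $\epsilon=\max_i\|\Delta^i\|$. We also use

$$\eta=\|(\Delta^i)_i\|_*,\qquad \kappa=\max_i\|\bar E_iQE_i\|,\qquad \sigma=\Big\|Q-\sum_iE_iQE_i\Big\|.$$

Thus $\eta$ measures how much agents are affected by their rivals, while $\kappa$ and $\sigma$ measure the incentive to react. Since $E_iQ\bar E_i=(\Delta^iE_i)^\top$,

$$\|E_iQ\bar E_i\|\le\epsilon\le\eta\le\sqrt N\epsilon,\qquad \kappa\le\sigma\le\sqrt N\epsilon.\tag{2}$$

**Definition 1 (Loops).** For $j\ne k$, agent $j$ *reacts to* $k$ if $E_jQ^jE_k\ne0$, and *is affected by* $k$ if $E_kQ^j\neq0$. A *loop* of length $\ell\ge2$ is a list of distinct agents $i_1,\dots,i_\ell$ in which each $i_{k+1}$ reacts to $i_k$ and $i_1$ is affected by $i_\ell$. We denote the least length of a loop by $g$, with $g=\infty$ if there is none.

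### B. Feedback Nash Equilibria (FBNE)

An FBNE is a profile of state feedback strategies that is a Nash equilibrium from every stage and state. For any gain sequence $K=(K_t)_{t\in[T]}$, let $F_t=A-BK_t$ and $\Phi_K(s,t)=F_{s-1}\cdots F_t$, with $\Phi_K(t,t)=I$. Define

$$Z^i_{T+1}=Q^i,\qquad Z^i_t=Q^i+F_t^\top Z^i_{t+1}F_t+K_t^\top E_iRK_t,\qquad W_t=\sum_iE_iZ_t^i,\tag{3}$$

$$P_t=R+B^\top W_{t+1}B,\qquad r_t=RK_t-B^\top W_{t+1}F_t=P_tK_t-B^\top W_{t+1}A.\tag{4}$$

We write $W_t(K)$, $r_t(K)$, and so on when the gains need to be named. Note that $P_t$ depends only on $K_{t+1},\dots,K_T$.

The equation $r_t=0$ stacks the first-order conditions of the agents' convex stage problems. Hence $u_t=-K_tx_t$ is an FBNE if and only if $r_t(K)=0$ for all $t$. If each $P_t$ met in solving these equations backward is invertible, this is the only FBNE [1, Cor. 6.1].

### C. Open-Loop Nash Equilibria (OLNE)

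Starting from $M_{T+1}=Q$, the open-loop Riccati recursion is

$$\Lambda_t=I+SM_{t+1},\quad G_t=\Lambda_t^{-1}A,\quad L_t=R^{-1}B^\top M_{t+1}G_t,\quad M_t=Q+A^\top M_{t+1}G_t.\tag{5}$$

**Assumption 1.** $\Lambda_t$ is invertible for all $t\in[T]$.

This assumption is also made in [2]. It is in force except where we prove it. We have $G_t=A-BL_t$, and we write $\Phi=\Phi_L$. The *gap* of an FBNE with gains $K$ is

$$\delta=\max_{t\in[T]}\|K_t-L_t\|.$$

Let $\mathcal H_t$ be the square matrix mapping $z=(x_{t:T+1},u_{t:T},p_{t+1:T+1})$ to $(\xi,f,v,h)$, where $p_{T+2}=0$ and, for $t\le s\le T$,

$$\begin{aligned}x_t&=\xi,& x_{s+1}-Ax_s-Bu_s&=f_s,\\ Ru_s+B^\top p_{s+1}&=v_s,& p_{s+1}-A^\top p_{s+2}-Qx_{s+1}&=h_s.\end{aligned}\tag{6}$$

For $f=v=h=0$, these are the agents' open-loop first-order conditions, which characterize the OLNE by convexity. Backward induction shows that their only solution is $x_s=\Phi(s,t)\xi$, $u_s=-L_sx_s$, $p_s=M_sx_s$. So every $\mathcal H_t$ is invertible.

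Conversely, invertibility of all $\mathcal H_t$ implies Assumption 1. Indeed, suppose (5) first breaks down at stage $t$, with $\Lambda_ty=0$ and $y\ne0$. Taking $x_t=0$ and $u_t=-R^{-1}B^\top M_{t+1}y$, and continuing with the OLNE from $x_{t+1}=y$, gives a null vector of $\mathcal H_t$.

Define the *open-loop condition number*

$$\chi=\max\{\|A\|,\|B\|,\|R\|,\|Q\|,\|\mathcal H_1^{-1}\|,\dots,\|\mathcal H_T^{-1}\|\}\ge1.$$

The letters $c$ and $C$ denote positive constants that depend only on $\chi$ and may change between occurrences. With $\tilde P_t=R+B^\top M_{t+1}B$, we have

$$\sum_{s=t}^{T+1}|\Phi(s,t)\xi|^2\le\chi^2|\xi|^2,\quad \|L_t\|,\|G_t\|,\|M_{t+1}G_t\|\le\chi,\quad \|M_t\|\le2\chi^2,\quad\|\tilde P_t^{-1}\|\le\chi.\tag{7}$$

The first two bounds concern blocks of $\mathcal H_t^{-1}$, and the third follows from (5). For the last, take $x_t=0$ and any $u_t$, and continue with the OLNE. The only nonzero datum in (6) is then $v_t=\tilde P_tu_t$.

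The next result bounds $\chi$ for monotone games. It adapts an energy argument from optimal control [13].

**Proposition 1.** *Suppose there are matrices $U,V,\Gamma$ such that $\Gamma^\top\Gamma\preceq\frac12(Q+Q^\top)$ and both $A-BU$ and $A-V\Gamma$ are Schur stable. Then Assumption 1 holds for every $T$. Moreover, $\chi$ is bounded in terms of the norms of $A,B,R,R^{-1},Q,U,V$ and the sums $\sum_k\|(A-BU)^k\|$ and $\sum_k\|(A-V\Gamma)^k\|$ alone.*

*Proof.* Let $C'$ denote constants depending on the listed quantities, and let $w=\mathcal H_tz$. Summation by parts in (6) gives

$$e^2:=\sum_s(u_s^\top Ru_s+x_{s+1}^\top Qx_{s+1})=p_{t+1}^\top A\xi+\sum_s(p_{s+1}^\top f_s+u_s^\top v_s-x_{s+1}^\top h_s)\le C'|w||z|.$$

Also $\sum_s(|u_s|^2+|\Gamma x_{s+1}|^2)\le C'e^2$. With $u_{T+1}=v_{T+1}=0$, we have

$$\begin{aligned}x_{s+1}&=(A-V\Gamma)x_s+V\Gamma x_s+Bu_s+f_s,\\ p_{s+1}&=(A-BU)^\top p_{s+2}+U^\top(v_{s+1}-Ru_{s+1})+Qx_{s+1}+h_s.\end{aligned}$$

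Young's convolution inequality, applied first to $x$ and then to $p$, yields $|z|\le C'(e+|w|)$. With the bound on $e^2$, this gives $|z|\le C'|w|$. ∎

## III. Necessary and Sufficient Conditions for Alignment of FBNE and OLNE

### A. The Auxiliary Game and the Strategic Effect

The auxiliary game of [2] replaces $Q^i$ by $\tilde Q^i$. We write $\tilde Z^i_t,\tilde W_t,\tilde r_t$ for the quantities in (3) and (4) after this replacement.

**Definition 2 (Strategic effect).** For a gain sequence $K$, let

$$\Theta_t(K)=\sum_{i\in[N]}E_iB^\top\sum_{s=t+1}^{T+1}\Phi_K(s,t+1)^\top\Delta^i\,\Phi_K(s,t),\qquad \rho=\max_{t\in[T]}\|\Theta_t(L)\|.\tag{8}$$

Up to a factor of two, $E_i\Theta_t(L)x_t$ is the marginal cost of $u^i_t$ to agent $i$ that arises from the later motion of its rivals. Computing $\rho$ requires no FBNE.

**Lemma 1.** *For any $K$ and $t\in[T]$, the matrices $Y^i_t=\bar E_iZ^i_t$ and $W_t$ satisfy*

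$$Y^i_t=\Delta^i+(\bar E_iF_t\bar E_i)^\top Y^i_{t+1}F_t+\bar E_iK_t^\top E_ir_t,\tag{9}$$

$$W_t=Q+A^\top W_{t+1}F_t+H_t,\qquad H_t:=\sum_iE_iK_t^\top\big(E_ir_t-B^\top Y^i_{t+1}F_t\big).\tag{10}$$

*The same identities hold for $\tilde Y,\tilde W,\tilde r,\tilde H$, with $\Delta^i$ replaced by $0$. Furthermore, $\tilde W_t(L)=M_t$ and*

$$r_t(K)=\tilde r_t(K)-\Theta_t(K),\qquad -r_t(L)=\Theta_t(L)=B^\top\big(W_{t+1}(L)-M_{t+1}\big)G_t.\tag{11}$$

*Proof.* By (4), $E_iRK_t=B^\top E_iZ^i_{t+1}F_t+E_ir_t$. Substituting into (3) gives

$$Z^i_t=Q^i+(A-\bar E_iBK_t)^\top Z^i_{t+1}F_t+K_t^\top E_ir_t.$$

Multiplying on the left by $\bar E_i$ gives (9). Multiplying by $E_i$ and summing gives (10). Symmetry of $Q^i$ was not used, so the computation also applies to the auxiliary game.

Next, with $K_{T+1}=0$, unrolling (3) gives

$$Z^i_t=\sum_{s=t}^{T+1}\Phi_K(s,t)^\top\big(Q^i+K_s^\top E_iRK_s\big)\Phi_K(s,t).\tag{12}$$

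Hence $\Theta_t(K)=B^\top(W_{t+1}-\tilde W_{t+1})F_t=\tilde r_t-r_t$.

Finally, let $K=L$, and suppose $\tilde W_{t+1}=M_{t+1}$ and $\tilde Y^i_{t+1}=0$, as holds for $t=T$. Then $\tilde r_t=0$ by (5), so (9) and (10) give $\tilde Y^i_t=0$ and $\tilde W_t=M_t$. Backward induction completes the proof. ∎

The fact $\tilde r(L)=0$ is [2, Lemma 3]. A continuous-time counterpart of (10) with $r=0$ is [11, (3.3)].

### B. Characterization of Alignment

Call the game *aligned* if $u_t=-L_tx_t$ is an FBNE. Part (a) below is immediate from Lemma 1. Part (b) says that under full actuation the terms of (8) cannot cancel: the motion an agent induces in its rivals must be invisible to its own cost.

**Theorem 1.**

*(a) The game is aligned if and only if $\rho=0$.*

*(b) Suppose $A$ is invertible and $B$ has full row rank. Then the game is aligned if and only if*

$$Q^i\bar E_i\Phi(s,t)E_i=0\qquad\text{for all } i\in[N],\ 2\le t\le s\le T+1.\tag{13}$$

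*(c) If moreover $A=aI$ and $T\ge n$, the game is aligned if and only if $Q^i\bar E_i(SQ)^kE_i=0$ for all $i\in[N]$ and $1\le k<n$.*

*Proof.* (a) By (11), $r(L)=-\Theta(L)$.

(b) The transpose of (13) annihilates every term of (8), so (13) is sufficient. Conversely, let $\rho=0$, and evaluate all quantities at $L$. Since $B^\top$ is injective and $G_t$ is invertible, (11) gives $W_t=M_t$ for $2\le t\le T+1$.

Fix $2\le t\le T$. Comparing (10) with (5) gives $H_t=0$, so $E_iL_t^\top B^\top\bar E_iZ^i_{t+1}=0$ for every $i$. As $Z^i_{t+1}$ is symmetric, this means $Z^i_{t+1}\bar E_iG_tE_i=0$.

Take $y$ in the range of $\bar E_iG_tE_i$, and let $(x_s,u_s)$ be the OLNE trajectory from $x_{t+1}=y$. By (12), $0=y^\top Z^i_{t+1}y$ is a sum of nonnegative terms. Thus $Q^ix_s=0$ and $u_s^i=0$ for all $s>t$. Since $E_iy=0$, the dynamics give $E_ix_s=0$, and so $Q^i\bar E_ix_s=0$. Therefore

$$Q^i\bar E_i\Phi(s,t)E_i=\big(Q^i\bar E_i\Phi(s,t+1)E_i\big)G_tE_i\qquad(s>t).$$

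Condition (13) is trivial for $t=s$ and follows in general by downward induction on $t$.

(c) Along an OLNE trajectory, $ax_s=x_{s+1}+Sp_{s+1}$ and $Sp_s=SQx_s+aSp_{s+1}$. By induction, $x_{T+1-k}=\pi_k(SQ)x_{T+1}$ for a polynomial $\pi_k$ of degree exactly $k$. Hence

$$\Phi(s,t)=\pi_{T+1-s}(SQ)\,\pi_{T+1-t}(SQ)^{-1}.$$

By the Cayley–Hamilton theorem, these matrices lie in the algebra spanned by $I,SQ,\dots,(SQ)^{n-1}$. When $T\ge n$, those with $t=2$ span it. Now apply (b). ∎

## IV. Two-Sided Bounds on the FBNE-to-OLNE Gap

### A. The Size of the Strategic Effect

We begin with an elementary fact: the inverse of a nearly block triangular matrix is nearly block triangular.

**Lemma 2.** *If $\|X^{-1}\|\le\gamma$ and $\Pi$ is an orthogonal projection, then $\|(I-\Pi)X^{-1}\Pi\|\le2\gamma^2\|(I-\Pi)X\Pi\|$.*

*Proof.* Let $a=\|(I-\Pi)X\Pi\|$. The claim is trivial if $2\gamma a\ge1$. Otherwise $X'=X-(I-\Pi)X\Pi$ has an inverse of norm at most $2\gamma$. Since $X'$ preserves the range of $\Pi$, so does its inverse. Finally, $\|X^{-1}-X'^{-1}\|\le2\gamma^2a$. ∎

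Only $Q$ couples different agents in (6). Applying Lemma 2 with $\Pi=E_i$ and $\Pi=\bar E_i$, and using (2), we get

$$\|\bar E_i\mathcal H_t^{-1}E_i\|\le2\chi^2\kappa,\qquad\|E_iG_t\bar E_i\|\le\|E_i\mathcal H_t^{-1}\bar E_i\|\le2\chi^2\epsilon.\tag{14}$$

**Proposition 2.** *We have $\rho\le\chi^3\eta$. If $g=\infty$, then $\rho=0$. If $g<\infty$, then*

$$\rho\le2\chi^4\,\kappa\,\eta\,\min\{1,2\chi\sigma\}^{g-2}.$$

*Proof.* Since $E_iB^\top\Delta^i=0$, we have $\Theta_T(L)=0$. Fix $t<T$ and write $\mathcal H=\mathcal H_{t+1}$. Let $\Pi_i$ project onto the agents that affect $i$, so that $\Delta^i=\Pi_i\Delta^i$. Set $\alpha=\max_i\|\Pi_i\mathcal H^{-1}E_i\|$.

The stack $(\Pi_i\Phi(s,t+1)E_i)_s$ is a block of $\Pi_i\mathcal H^{-1}E_i$. Hence, by (7),

$$|\Theta_t(L)\xi|^2=\sum_i\Big|B^\top\sum_s\big(\Pi_i\Phi(s,t+1)E_i\big)^\top\Delta^i\Phi(s,t)\xi\Big|^2\le\chi^2\alpha^2\sum_{s,i}|\Delta^i\Phi(s,t)\xi|^2\le\chi^4\alpha^2\eta^2|\xi|^2.$$

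It remains to bound $\alpha$. Clearly $\alpha\le\chi$, and (14) gives $\alpha\le2\chi^2\kappa$.

If $g=\infty$, let $\Pi$ project onto $i$ and all agents reached from $i$ by chains of reactions. Then $(I-\Pi)\mathcal H\Pi=0$ and $\Pi_i\Pi=0$, so Lemma 2 gives $\alpha=0$.

If $g<\infty$ and $2\chi\sigma<1$, write $\mathcal H=\mathcal D-\mathcal O$ with $\mathcal D=\sum_jE_j\mathcal HE_j$. Then $\|\mathcal O\|=\sigma$, $\|\mathcal OE_i\|\le\kappa$ and $\|\mathcal D^{-1}\|\le2\chi$. Moreover,

$$\mathcal H^{-1}=\sum_{k=0}^{g-2}\mathcal D^{-1}(\mathcal O\mathcal D^{-1})^k+\mathcal H^{-1}(\mathcal O\mathcal D^{-1})^{g-1}.$$

If $\Pi_i\mathcal D^{-1}(\mathcal O\mathcal D^{-1})^kE_i\ne0$, a chain of $k$ reactions leads from $i$ to an agent that affects $i$, which yields a loop of length at most $k+1$. So only the last term contributes, and $\alpha\le\chi(2\chi\sigma)^{g-2}\cdot2\chi\kappa$. ∎

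In particular, games without loops are aligned however large $\epsilon$ is. No positive lower bound on the gap in terms of $\epsilon$ alone is possible.

### B. Equivalence of the Gap and the Strategic Effect

By (11), an FBNE solves the auxiliary equations with the forcing term $\Theta(K)$. Lemma 3 shows that this term varies slowly with $K$. Lemma 4 shows that the auxiliary equations are well conditioned. Put

$$c_0=\frac1{16\chi^5},\qquad\lambda=1-\frac1{4\chi^2}.$$

**Lemma 3.** *Let $t\in[T+1]$.*

*(a) If $\|F'-G\|_{[t]}\le1/(4\chi^3)$, then $\|F'_{s-1}\cdots F'_\tau\|\le\chi\lambda^{s-\tau}$ for $t\le\tau\le s\le T+1$.*

*(b) If $d:=\|K-L\|_{[t]}\le c_0$, then*

$$\|\Theta(K)-\Theta(L)\|_{[t]}\le C\eta d,\quad\|r(K)-r(L)\|_{[t]}\le C(1+\eta)d,\quad\|W_t(K)-M_t\|\le C(\eta+d).$$

*Proof.* (a) We use the standard Lyapunov norms $|x|_s^2=\sum_{k=s}^{T+1}|\Phi(k,s)x|^2$. By (7), $|x|\le|x|_s\le\chi|x|$. Hence

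$$|G_sx|_{s+1}^2=|x|_s^2-|x|^2\le(1-\chi^{-2})|x|_s^2.$$

It follows that $|F'_sx|_{s+1}\le(1-\frac1{2\chi^2}+\frac1{4\chi^2})|x|_s=\lambda|x|_s$, and we iterate.

(b) Since $\|F-G\|_{[t]}\le\chi d$, part (a) and a telescoping sum give, for $t\le\tau\le s\le T+1$,

$$\|\Phi_K(s,\tau)\|,\|\Phi(s,\tau)\|\le\chi\lambda^{s-\tau},\qquad\|\Phi_K(s,\tau)-\Phi(s,\tau)\|\le\chi^3d\,(s-\tau)\lambda^{s-\tau-1}.\tag{15}$$

Inserting these into (8) and using (1) proves the first bound.

By (1), we also have $\|(Q^i+K_s^\top E_iRK_s)_i\|_*\le C(1+\eta)$ and $\|(K_s^\top E_iRK_s-L_s^\top E_iRL_s)_i\|_*\le Cd$. So (12) and (15) give, for $\tau\ge t$,

$$\|W_\tau(K)-W_\tau(L)\|\le C(1+\eta)d,\qquad\|W_\tau(L)-M_\tau\|=\|W_\tau(L)-\tilde W_\tau(L)\|\le C\eta.$$

The other two bounds follow from these, (4), (7) and $d\le1$. ∎

**Lemma 4.** *There is a constant $C_1$, depending only on $\chi$, such that if $\epsilon\le c_0$ and $\|K-L\|_{[t]}\le c_0$, then*

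$$\|K-L\|_{[t]}\le C_1\|\tilde r(K)\|_{[t]}.$$

*Proof.* Let $e=\|\tilde r(K)\|_{[t]}$ and $F^i_s=F_s-E_iF_s\bar E_i$. By (14),

$$\|F^i-G\|_{[t]}\le2\chi c_0+2\chi^2\epsilon\le1/(4\chi^3).$$

By Lemma 3(a), the products $\Psi^i(s,\tau)=F^i_{s-1}\cdots F^i_\tau$ have norm at most $\chi\lambda^{s-\tau}$ for $\tau\ge t$. Since $F^i_s\bar E_i=\bar E_iF_s\bar E_i$, unrolling the auxiliary version of (9) gives

$$\tilde Y^i_\tau=\sum_{s=\tau}^T\big(\Psi^i(s,\tau)\bar E_i\big)^\top\bar E_iK_s^\top E_i\tilde r_s\,\Phi_K(s,\tau).$$

By (1) and (15), $\|(\tilde Y^i_\tau)_i\|_*\le Ce$. Hence $\|\tilde H\|_{[t]}\le Ce$.

Fix $t\le\tau\le T$ and $\xi\in\mathbb R^n$. Set $x_s=\Phi_K(s,\tau)\xi$, $u_s=-K_sx_s$ and $p_s=\tilde W_sx_s$. By (4) and (10), these solve (6) from stage $\tau$ with

$$f_s=0,\qquad v_s=-\tilde r_sx_s,\qquad h_s=\tilde H_{s+1}x_{s+1},$$

where $\tilde H_{T+1}=0$. Subtract the OLNE solution starting from $\xi$ and read off the component $u_\tau$. This gives $|(K_\tau-L_\tau)\xi|\le\chi|(v,h)|\le Ce|\xi|$. ∎

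We can now prove the main result.

**Theorem 2.** *Under Assumption 1, there are constants $c,C>0$, depending only on $\chi$, such that the following hold.*

*(a) Every linear FBNE satisfies $\delta\ge\rho/\big(C(1+\eta)\big)$.*

*(b) If $\eta\le c$, the game has a unique FBNE. It is linear, and*

$$C^{-1}\rho\;\le\;\delta\;\le\;C\rho\;\le\;2C\chi^4\,\kappa\,\eta\,\min\{1,2\chi\sigma\}^{g-2},\tag{16}$$

*where the last expression is read as $0$ if $g=\infty$.*

*(c) For arbitrary $\eta$, suppose $K$ is an FBNE with all $P_t$ invertible. Let $\beta$ bound $\chi$, $\|P_t^{-1}\|$ and $\|(Z^i_{t+1}(K))_i\|_*$ for all $t$. Then $\delta\le C_\beta^{\,T}\rho$, where $C_\beta$ depends only on $\beta$.*

*Proof.* (a) If $\delta\le c_0$, then (11) and Lemma 3(b) give $\rho=\|r(K)-r(L)\|_{[1]}\le C(1+\eta)\delta$. Otherwise Proposition 2 gives $\rho\le\chi^3\eta\le\chi^3\eta\,\delta/c_0$.

(b) By (4) and (5), the equation $r_t(K)=0$ is equivalent to

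$$P_t(K_t-L_t)=B^\top\big(W_{t+1}(K)-M_{t+1}\big)G_t.\tag{17}$$

We show by backward induction that $P_T,\dots,P_t$ are invertible and that the resulting gains satisfy $\|K-L\|_{[t]}\le2C_1\rho$. The statement is empty for $t=T+1$. We take $c\le c_0$, and each further restriction on $c$ below depends only on $\chi$.

Assume the statement for $t+1$. Then $\|K-L\|_{[t+1]}\le2C_1\chi^3\eta\le c_0$ for small $c$. Lemma 3(b) gives $\|W_{t+1}(K)-M_{t+1}\|\le C\eta$, and so $\|P_t-\tilde P_t\|\le C\eta$. For small $c$, (7) then shows that $\|P_t^{-1}\|\le2\chi$.

Thus (17) has a unique solution $K_t$, and $\|K_t-L_t\|\le C\eta$. In particular, $d:=\|K-L\|_{[t]}\le c_0$ for small $c$. By (11), $\tilde r_s(K)=\Theta_s(K)$ for $s\ge t$. Since $\epsilon\le\eta\le c_0$, Lemmas 4 and 3(b) give

$$d\le C_1\|\Theta(K)\|_{[t]}\le C_1\rho+C_1C\eta\,d.$$

For small $c$ we have $C_1C\eta\le\frac12$, so $d\le2C_1\rho$. This closes the induction. The other inequalities in (16) follow from (a) and Proposition 2.

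(c) Let $\zeta_t=\|(Z^i_t(K)-Z^i_t(L))_i\|_*$, so that $\zeta_{T+1}=0$. By (11) and (17),

$$\|K_t-L_t\|\le\beta(\rho+\beta^2\zeta_{t+1}).$$

By (4), $\|K_t\|\le\beta^4$. Subtracting the two instances of (3) gives

$$\begin{aligned}Z^i_t(K)-Z^i_t(L)={}&G_t^\top\big(Z^i_{t+1}(K)-Z^i_{t+1}(L)\big)G_t+\big(K_t^\top E_iRK_t-L_t^\top E_iRL_t\big)\\&+\big(F_t^\top Z^i_{t+1}(K)F_t-G_t^\top Z^i_{t+1}(K)G_t\big).\end{aligned}$$

Hence $\zeta_t\le C_\beta(\zeta_{t+1}+\|K_t-L_t\|)$. Iterating the two inequalities and enlarging $C_\beta$ proves the claim. ∎

In case (b), (15) also bounds the $\ell^2$ distance between the two state trajectories by $C\rho|x_1|$. Part (c) covers every game to which [2, Thm. 2] applies. In terms of the parameter $\epsilon$ of that theorem, we obtain the following.

**Corollary 1.** *Suppose each $(A^i,B^i)$ is stabilizable and each $(A^i,[Q^i]_{ii})$ is detectable, where $[Q^i]_{ii}$ is the $i$th diagonal block of $Q^i$. There are $c',C'>0$, depending only on the set of tuples $(A^i,B^i,R^i,[Q^i]_{ii})$, with the following property. If $\sqrt N\epsilon\le c'$, then for every $T$ both equilibria exist and are unique, and*

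$$\delta\le(C'\sqrt N\epsilon)^g\quad\text{if } g<\infty,\qquad\delta=0\quad\text{if }g=\infty.$$

*Proof.* Apply Proposition 1 to the block diagonal part of $Q$, with block diagonal $U,V,\Gamma$. This gives a bound $\chi_0$ on its condition number for all $T$. Restoring the other blocks changes each $\mathcal H_t$ by $\sigma$ in norm. If $\sigma\le1/(2\chi_0)$, Assumption 1 therefore holds and $\chi\le2\chi_0$. All the estimates above remain valid with an upper bound in place of $\chi$, so (16) and (2) give the result. ∎

### C. An Explicit Lower Bound for Potential Games

When $Q$ is symmetric, $\sum_t(u_t^\top Ru_t+x_{t+1}^\top Qx_{t+1})$ is a potential for the open-loop game. Reactions are then reciprocal, and this forces a gap even without full actuation.

**Theorem 3.** *Suppose $A$ is invertible, the Gramian $\mathcal W=\sum_{k=0}^{\nu-1}A^kB(A^kB)^\top$ is invertible, and $T\ge2\nu$. Suppose also that $Q=Q^\top\succeq0$, and that either $Q\succeq Q^i$ for all $i$ or $\epsilon\le1/(2\chi)$. Then*

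$$\kappa^2\le C'\rho,$$

*where $C'$ depends only on $\chi,\nu,\|A^{-1}\|,\|R^{-1}\|,\|\mathcal W^{-1}\|$. In particular, the game is aligned if and only if $Q$ is block diagonal.*

*Proof.* Fix $i$, and let $C'$ change between occurrences. Note that $G_s^{-1}=A^{-1}\Lambda_s$ has norm at most $C'$.

*Step 1: rivals respond little to an input of agent $i$.* Let $1\le t<T$, $|w|=1$ and $\xi=BE_iw$. Let $(x_s,u_s)$ be the OLNE trajectory from $x_{t+1}=\xi$, with $u_{T+1}=0$. From (5), $M_s=Q+G_s^\top M_{s+1}G_s+L_s^\top RL_s$. Together with (11) and (12), this gives

$$\mathcal J:=\sum_{s>t}\big(x_s^\top(Q-Q^i)x_s+u_s^\top\bar E_iRu_s\big)=\xi^\top\big(M_{t+1}-Z^i_{t+1}(L)\big)\xi=-w^\top E_i\Theta_t(L)G_t^{-1}\xi\le C'\rho.$$

We claim that $\sum_s|\bar E_iu_s|^2\le C'\mathcal J$. This is clear if $Q\succeq Q^i$.

In the other case, consider the potential as a quadratic form on trajectories with $x_{t+1}=0$, and let $\mu\ge0$ be its least eigenvalue. An eigenvector $(x',u')$ and its Lagrange multipliers solve (6) from stage $t+1$ with zero initial state, $f=0$, $v_s=\mu u'_s$ and $h_s=-\mu x'_{s+1}$. Hence $\mu\ge1/\chi$.

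Put $y_s=\bar E_ix_s$. Since $Q-Q^i$ is symmetric and $E_i(Q-Q^i)=0$,

$$x_s^\top(Q-Q^i)x_s=y_s^\top(Q-Q^i)y_s\ge y_s^\top Qy_s-\epsilon|y_s|^2.$$

The pair $(y,\bar E_iu)$ is a trajectory starting from $0$. So $\mathcal J\ge(\mu-\epsilon)\sum_s|\bar E_iu_s|^2$ with $\mu-\epsilon\ge1/(2\chi)$, which proves the claim. We conclude that

$$\|\bar E_iL_s\Phi(s,\tau)BE_i\|\le C'\sqrt\rho\qquad(2\le\tau\le s\le T).\tag{18}$$

*Step 2: from inputs to gains.* Call a matrix $X$ *nearly triangular* if $\|X\|\le C'$ and $\|\bar E_iXE_i\|\le C'\sqrt\rho$. Bounded block diagonal matrices have this property. Up to enlarging $C'$, it is preserved by sums, by products, and, by Lemma 2, by inverses of bounded norm. The inductions below have at most $\nu$ steps, so the constants do not depend on $T$.

Let $X_k(s,\tau)=L_s\Phi(s,\tau)A^kB$. From $A=G_{\tau-1}+BL_{\tau-1}$ we get

$$X_{k+1}(s,\tau)=X_k(s,\tau-1)+X_0(s,\tau)X_k(\tau-1,\tau-1).$$

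By (18) and induction on $k<\nu$, the matrix $X_k(s,\tau)$ is nearly triangular for $k+2\le\tau\le s\le T$. For $\nu+1\le s\le T$, the same then holds for

$$L_s=\sum_{k<\nu}X_k(s,s)(A^kB)^\top\mathcal W^{-1},$$

and hence for $G_s$ and $G_s^{-1}$.

*Step 3: from gains to costs.* Let $X'_k(s)=(A^kB)^\top M_{s+1}$. By (5) and $M_{T+1}=Q$,

$$X'_0(s)=RL_sG_s^{-1},\qquad X'_{k+1}(s)=\big(X'_k(s-1)-X'_k(T)\big)G_s^{-1}.$$

So $X'_k(s)$ is nearly triangular for $k<\nu$ and $\nu+1+k\le s\le T$. Since $T\ge2\nu$, the matrix $Q=\mathcal W^{-1}\sum_{k<\nu}A^kB\,X'_k(T)$ is nearly triangular. As $i$ was arbitrary, $\kappa\le C'\sqrt\rho$.

With Proposition 2, this shows that $\rho=0$ if and only if $\kappa=0$. Theorem 1(a) gives the last claim. ∎

## V. Case Studies

We first treat a class in which the order of the gap can be read directly from the cost weights. In a *formation game*, every agent has state dimension $\nu$ and

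$$x^\top Q^ix=x^{i\top}Q_0^ix^i+\sum_{j\ne i}(x^i-x^j)^\top\Omega_{ij}(x^i-x^j),$$

where $Q^i_0\succeq0$, $\Omega_{ij}=\Omega_{ji}\succeq0$ and $\sum_{j\ne i}\Omega_{ij}\preceq I$. Put $\omega=\max_i\|\sum_{j\ne i}\Omega_{ij}^2\|\le1$.

**Corollary 2.** *Let the tuples $(A^i,B^i,R^i,Q^i_0)$ come from a fixed finite list, with $A^i$ invertible, $(A^i,B^i)$ controllable and $(A^i,Q_0^i)$ detectable. There are $c',C'>0$, depending only on the list, such that every formation game with $T\ge2\nu$ and $\omega\le c'$ has a unique OLNE and a unique FBNE, and*

$$\omega/C'\le\delta\le C'\omega.$$

*Proof.* The matrix $Q$ is symmetric, with

$$x^\top Qx=\sum_ix^{i\top}Q_0^ix^i+\sum_{i<j}(x^i-x^j)^\top\Omega_{ij}(x^i-x^j).$$

Hence $Q\succeq Q^i$, $Q\succeq\operatorname{diag}(Q_0^i)$ and $\|Q\|\le\max_i\|Q^i_0\|+2$. Proposition 1 bounds $\chi$ in terms of the list. The off-diagonal blocks of $Q$ are $-\Omega_{ij}$, so $\kappa^2=\omega$. Finally,

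$$\sum_i|\Delta^ix|^2=\sum_{i\ne j}|\Omega_{ij}(x^j-x^i)|^2\le4\omega|x|^2,$$

so $\eta\le2\sqrt\omega$. Apply Theorems 2(b) and 3. ∎

The next example shows that the powers of the coupling in (16) cannot be raised.

**Example 1 (Rings).** Take $N\ge2$ scalar agents with $A=B=R=I$ and $T\ge2$. With indices modulo $N$, let

$$x^\top Q^ix=(x^i-bx^{i-1})^2+a(x^{i-1})^2,\qquad0\le a\le1,\quad0<b\le\tfrac12.$$

Let $\Xi$ be the cyclic shift, $(\Xi x)^i=x^{i-1}$, and let $D=(a+b^2)\Xi-bI$. Then $Q=I-b\Xi$, $\kappa=\sigma=b$, $\eta=\|D\|$ and $g=N$. By Proposition 1, $\chi$ is bounded by an absolute constant.

The entries $(i-1,i)$ of $G_T=(2I-b\Xi)^{-1}$ have a common value $\alpha\ge\frac12(b/2)^{N-1}$, and (8) gives $\Theta_{T-1}(L)=\alpha DG_TG_{T-1}$. Since $\|\Lambda_T\|\le\frac52$ and $\|\Lambda_{T-1}\|\le\frac72$,

$$\rho\ge\alpha\eta/9\ge\tfrac1{36}\,\kappa\,\eta\,(\sigma/2)^{g-2}.$$

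By Theorem 2(a), the gap of any linear FBNE obeys the same lower bound up to an absolute factor. For $a=0$ and fixed $N$, we have $\epsilon=b\sqrt{1+b^2}$, so $\delta$ is of exact order $\epsilon^g$ as $b\to0$.

The last example shows that Theorem 2(b) needs its threshold.

**Example 2 (Strong externalities).** Take two scalar agents with $A=B=R=I$ and

$$Q^1=\begin{bmatrix}1&b\\b&84\end{bmatrix},\qquad Q^2=\begin{bmatrix}84&b\\b&1\end{bmatrix},\qquad|b|\le\tfrac12.$$

Here $\kappa=|b|$, $\eta\le85$, and Proposition 1 bounds $\chi$ by an absolute constant. So $\rho\le C|b|$ for all $T$.

At $b=0$, we have $W_t=M_t=m_tI$ with $m_t\in[1,2]$, and $F_t=\phi_tI$ with $\phi_t=1/(1+m_{t+1})\in[\frac13,\frac12]$. The matrices $Z^i_t$ are diagonal, and $a_t:=[Z^1_t]_{22}\in[84,112]$. Each $P_t$ is invertible, so for fixed $T$ the FBNE is unique and smooth in $b$ near $0$.

By symmetry, the two off-diagonal entries of $W_t$ are equal. Let $w_t$ be their derivative at $b=0$. Since $K_t=I-(I+W_{t+1})^{-1}$, the off-diagonal entries of $K_t$ have derivative $\phi_t^2w_{t+1}$. Equation (10) reads $W_t=Q+K_t+H_t$, with $[H_t]_{12}=-[K_t]_{21}[Z^1_{t+1}F_t]_{22}$. Differentiating gives

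$$w_{T+1}=1,\qquad w_t=1-\phi_t^2(\phi_ta_{t+1}-1)\,w_{t+1}.$$

The coefficient $\phi_t^2(\phi_ta_{t+1}-1)$ is at least $3$, so by induction $|w_t|\ge3|w_{t+1}|-1\ge2|w_{t+1}|$. The corresponding derivatives for $M_t$ satisfy $\tilde w_t=1+\phi_t^2\tilde w_{t+1}$ and stay in $[1,\frac43]$. Therefore

$$\liminf_{b\to0}\frac{\|K_1-L_1\|}{|b|}\ge\frac{2^{T-1}-2}{9}.$$

Thus no bound $\delta\le C(\chi,\eta)\rho$ holds for all games. Since $\beta$ can be taken to be an absolute constant for $b$ near $0$, the exponential dependence on $T$ in Theorem 2(c) is also unavoidable.

## VI. Conclusion

For LQ games with decoupled dynamics and a solvable open-loop recursion, the strategic effect $\rho$ decides whether the OLNE gains form an FBNE. Below a coupling threshold, it also determines the gap up to constants that depend only on the open-loop condition number. A gap requires a loop of reactions that returns to the agent who started it, which is why it is of order at least two in the coupling. We have not optimized the threshold. Locating the coupling strength at which the horizon-uniform bound gives way to the growth of Example 2 remains open, as does extending Theorem 1(b) to underactuated agents.

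## References

[1] T. Başar and G. J. Olsder, *Dynamic Noncooperative Game Theory*, 2nd ed. SIAM, 1998.

[2] C.-Y. Chiu, J. Li, M. Bhatt, and N. Mehr, "To what extent do open-loop and feedback Nash equilibria diverge in general-sum linear quadratic dynamic games?" arXiv:2409.11257, 2024.

[3] J. F. Reinganum, "A class of differential games for which the closed-loop and open-loop Nash equilibria coincide," *J. Optim. Theory Appl.*, vol. 36, 1982.

[4] C. Fershtman, "Identification of classes of differential games for which the open loop is a degenerate feedback Nash equilibrium," *J. Optim. Theory Appl.*, vol. 55, 1987.

[5] K. Gupta, R. Allen, D. Fridovich-Keil, and U. Topcu, "More information is not always better: Connections between zero-sum local Nash equilibria in feedback and open-loop information patterns," arXiv:2503.15486, 2025.

[6] Y. Feng, J.-P. Fouque, and T. Ichiba, "Linear-quadratic stochastic differential games on directed chain networks," arXiv:2003.08840, 2020.

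[7] R. Srikant and T. Başar, "Iterative computation of noncooperative equilibria in nonzero-sum differential games with weakly coupled players," *J. Optim. Theory Appl.*, vol. 71, 1991.

[8] D. Fudenberg and D. K. Levine, "Open-loop and closed-loop equilibria in dynamic games with many players," *J. Econ. Theory*, vol. 44, 1988.

[9] M. Cirant, J. Jackson, and D. F. Redaelli, "A non-asymptotic approach to monotone stochastic differential games with many players," arXiv:2505.01526, 2025.

[10] M. Cirant and D. F. Redaelli, "Some remarks on linear-quadratic closed-loop games with many players," arXiv:2401.06534, 2024.

[11] D. F. Redaelli, "Long-time and large-population limits of displacement monotone linear-quadratic Nash systems," arXiv:2609.31091, 2026.

[12] D. Fudenberg and J. Tirole, "The fat-cat effect, the puppy-dog ploy, and the lean and hungry look," *Amer. Econ. Rev.*, vol. 74, 1984.

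[13] L. Grüne, M. Schaller, and A. Schiela, "Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations," *J. Differential Equations*, vol. 268, 2020.
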